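# Globally Shortest Safe Navigation around an Ellipsoid via the Symmetries of the Enclosing Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which paths are shortest for a point-mass robot that must avoid a single ellipsoid, with arbitrary semi-axes, in $\mathbb R^n$, $n\ge2$. A path satisfying the first-order optimality conditions is globally shortest if and only if one scalar eigenvalue attached to it does not exceed a threshold that depends only on the obstacle and the target. Shortest paths from a common initial position reach the target along directions related by a symmetry of the cone enclosing the obstacle, even when the obstacle lacks that symmetry. If the two smallest semi-axes differ and the target is generic, there are at most two such paths. There are two only from points of the confocal hyperboloid through the target. The proof also gives an exact dual formulation with at most one nonconvex scalar variable. We use the optimality test to design a well-posed hybrid feedback, not in closed form, that globally asymptotically stabilizes any target off the obstacle. With its memory initialized at the target, it generates a shortest path from every initial position.

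## I. Introduction

Feedback methods for obstacle avoidance began with artificial potentials [1] and navigation functions [2]. Topology limits these continuous laws to almost global convergence. Hybrid feedback gives global asymptotic stability (GAS) among ellipsoids [3] and general convex obstacles [4], but these designs do not minimize length. For one spherical obstacle, Cheniouni, Berkane and Tayebi obtained shortest paths by projecting the nominal velocity onto the cone enclosing the obstacle [5]. In [6] they combined shortest paths with GAS by switching between two virtual destinations, placed symmetrically on that cone. Their extension to several spheres [7] is optimal for each individual avoidance maneuver. Recent global optimality certificates for trajectory optimization, based on semidefinite relaxation [8] or on a spectral bound for the constraint multiplier [9], also concern spherical exclusion regions.

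The symmetry that exchanges the virtual destinations in [6] preserves both the obstacle and its enclosing cone. For an ellipsoid these two properties come apart. In general no nontrivial isometry fixes both the obstacle and the target, and shortest paths are not planar. The enclosing cone, however, is still quadratic and therefore has mirror symmetries. We ask: *does the symmetry of the cone alone still govern the choice between shortest paths?*

We show that it does, for every ellipsoid in every dimension. The answer comes with a necessary and sufficient test for global optimality (Theorem 1), which remains valid when the usual Lagrangian is not convex. For a generic target, the test counts crossings of one explicit hyperboloid (Corollary 1). We also obtain an exact dual formulation (Corollary 2) and a hybrid controller with GAS and shortest paths (Theorem 2).

The closest mathematical results are those of Itoh and Kiyohara [10], [11]. They determined the cut loci *on the surface* of an ellipsoid with distinct axes, including their topology, which we do not study. Their theorems do not cover endpoints off the surface, where paths alternate between free and constrained motion and can branch. To our knowledge, that case and the certificates below are new. The link between confocal quadrics and spectral theory is classical [12]. Our change of multiplier adapts the double commutation method for Sturm–Liouville operators [13], and its use as a bound on all competing paths is the main step of the proof. Hysteresis around the singular set of a value function was used in [14].

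## II. Notations and Preliminaries

The Euclidean inner product and norm are $x\cdot y$ and $\|x\|$. For a unit vector $\nu$, the reflector is $\rho(\nu):=I-2\nu\nu^\top$. Unless stated otherwise, integrals are over $[0,1]$.

Let $V$ be bounded, and let $f$ solve $\ddot f+Vf=0$ with no zero in $(t_0,t_1)$. Jacobi's identity states that
$$\int_{t_0}^{t_1}(\dot h^2-Vh^2)=\int_{t_0}^{t_1}f^2\Big(\frac{d}{dt}\frac hf\Big)^2,\qquad h\in H^1_0(t_0,t_1).\tag{1}$$

For $0\le\lambda\in L^\infty(0,1)$, define
$$\sigma(\lambda):=\sup_{0\ne h\in H_0^1(0,1)}\frac{\int\lambda h^2}{\int\dot h^2}.\tag{2}$$
If $\lambda\ne0$, the maximizers are the multiples of the *ground state* $\phi$, characterized by
$$\sigma\ddot\phi+\lambda\phi=0,\qquad \phi(0)=\phi(1)=0,\qquad \dot\phi(0)=1,\qquad \phi>0\text{ on }(0,1).\tag{3}$$
Since $H^1_0$ embeds compactly in $C^0$, $\sigma$ is continuous under bounded weak-$*$ convergence of $\lambda$.

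Hybrid systems and their solutions are as in [15]. The *basic conditions* [15, Assumption 6.5] hold when the flow and jump sets are closed, the flow map is continuous, and the jump map is nonempty, locally bounded and has a closed graph.

## III. Problem Formulation

Let $n\ge2$, $A=\operatorname{diag}(a_1,\dots,a_n)$ with $0<a_1\le\dots\le a_n$, and $B:=A^{-1}$. The obstacle and the free space are
$$\mathcal O:=\{x:\ x\cdot Bx\le1\},\qquad\mathcal X:=\{x:\ x\cdot Bx\ge1\}.$$
A *path* is an $H^1$ map $y:[0,1]\to\mathcal X$. Let $\ell(p,q)$ be the least length of a path from $p$ to $q$. Replacing a chord by the affine image of a great-circle arc shows that
$$\ell(p,q)\le\tfrac\pi2\sqrt{a_n/a_1}\,\|p-q\|.\tag{4}$$
Shortest paths are parametrized with constant speed. They are then exactly the minimizers of $W(y):=\int\|\dot y\|^2$, and the minimum is $\ell(p,q)^2$.

The robot obeys $\dot x=u$, and its target is $x_d\notin\mathcal O$. We want to identify all shortest paths, and to generate one from every initial position by a safe, globally stabilizing feedback.

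## IV. Sets Definition

For $p\in\mathcal X$, let $C(p):=A-pp^\top$. Testing with $Bp$ shows that its smallest eigenvalue $c_1$ is nonpositive. By interlacing, its second smallest eigenvalue, denoted $s(p)$, lies in $[a_1,a_2]$. We use the following sets.

- The *enclosing cone* at $p\notin\mathcal O$ consists of the rays from $p$ that meet $\mathcal O$. Their directions $\xi$ satisfy $\xi\cdot C(p)^{-1}\xi\le0$ and $\xi\cdot Bp<0$. Along an eigenvector with eigenvalue $c>0$, the half aperture is $\arctan\sqrt{c/|c_1|}$.
- The *narrow space* is $E(p):=\ker(C(p)-s(p)I)$. It consists of the directions in which the cone is narrowest. Every orthogonal map that fixes $E(p)^\perp$ pointwise is a symmetry of the cone.
- A point $p$ is *generic* if $a_1<a_2$ and $p_1p_2\ne0$. Put $Q_s(x):=\sum_i x_i^2/(a_i-s)$, so that
$$\det(C(p)-sI)=\det(A-sI)\,(1-Q_s(p)).\tag{5}$$
For generic $p$, the number $s(p)$ is the unique root of $Q_s(p)=1$ in $(a_1,a_2)$, and it is a simple eigenvalue. The *confocal hyperboloid* through $p$ is $\mathcal H(p):=\{x:Q_{s(p)}(x)=1\}$. Its unit normal $\nu(p)$ at $p$ spans $E(p)$.
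- The *visible set* $\mathcal V$ is the closed set of points whose segment to $x_d$ lies in $\mathcal X$. The *shadow region* $\mathcal S$ is the closure of $\mathcal X\setminus\mathcal V$.
- Fix $0<e<\operatorname{dist}(x_d,\mathcal O)$. The set $\mathcal Z$ of *virtual destinations* consists of the points at distance $e$ from $x_d$ on the rays from $x_d$ tangent to $\mathcal O$. The set $\mathcal Z_0:=\mathcal Z\cup\{x_d\}$ is compact and disjoint from $\mathcal S$.

## V. Control Design

### A. Taut paths

A path $x\in W^{2,\infty}$ is *taut* if it satisfies the first-order conditions
$$\ddot x=-\lambda Bx,\qquad\lambda\,(x\cdot Bx-1)=0\quad\text{a.e.}\tag{6}$$
for some $0\le\lambda\in L^\infty$. The multiplier is determined by $x$, and we write $\sigma(x):=\sigma(\lambda)$. This number vanishes exactly for straight segments.

For a subpath on $[t_0,t_1]$, rescaled to $[0,1]$, the value of $\sigma$ is the supremum (2) over $H^1_0(t_0,t_1)$. It depends continuously on $t_0,t_1$ and tends to zero with $t_1-t_0$. If $\sigma(x)>0$, it is strictly smaller for a proper subpath, because the ground state has no interior zero.

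The first lemma collects standard facts about the obstacle problem; see [16].

**Lemma 1.**

i) Every shortest path is taut.

ii) A taut path has constant speed. If it is not straight, all its tangent lines lie in $\mathcal X$.

iii) Every sequence of shortest paths with convergent endpoints has a subsequence that converges in $C^1$ to a shortest path, with convergence of $\sigma$.

*Proof.* See Appendix A.

### B. Hybrid control

Theorem 1 below shows that all shortest paths from $x$ to $z$ have the same value $\sigma(x,z)$ of $\sigma$. Define the *margin*
$$\mu(x,z):=s(x)-\sigma(x,z).$$
The same theorem shows that the shortest path is unique when $\mu(x,z)>0$. For $x\neq z$, we then denote its initial unit tangent by $T(x,z)$.

For $x\in\mathcal S$, the optimal virtual destinations are
$$\mathcal Z(x):=\{z\in\mathcal Z:\ \ell(x,z)+e=\ell(x,x_d)\}.$$
Choose a continuous $\delta:\mathcal S\to(0,a_1)$ such that $\delta(x)<\mu(x,z)$ for all $z\in\mathcal Z(x)$. Lemma 2 provides one.

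The controller stores its current destination $z$, so the state space is $\mathcal K:=\mathcal X\times\mathcal Z_0$. The flow and jump sets are
$$\begin{aligned}\mathcal F&:=(\mathcal V\times\{x_d\})\cup\{(x,z)\in\mathcal S\times\mathcal Z_0:\ \mu(x,z)\ge\delta(x)\},\\ \mathcal J_1&:=\mathcal V\times\mathcal Z,\qquad\mathcal J_2:=\{(x,z)\in\mathcal S\times\mathcal Z_0:\ \mu(x,z)\le\delta(x)\}.\end{aligned}$$
With a gain $\gamma>0$, the closed-loop system is
$$\begin{cases}\dot x=\gamma\|x-x_d\|\,T(x,z),\quad\dot z=0,&(x,z)\in\mathcal F,\\ x^+=x,\quad z^+=x_d,&(x,z)\in\mathcal J_1,\\ x^+=x,\quad z^+\in\mathcal Z(x),&(x,z)\in\mathcal J_2.\end{cases}\tag{7}$$
The input is zero at $(x_d,x_d)$, and both jumps are allowed on $\mathcal J_1\cap\mathcal J_2$. On $\mathcal V\times\{x_d\}$ the input is the nominal law $\gamma(x_d-x)$.

## VI. Main Result

We first characterize shortest paths and then turn to the closed loop.

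**Theorem 1.** Let $p,q\in\mathcal X$, and let $x$ be a taut path from $p$ to $q$.

i) The path $x$ is shortest if and only if $\sigma(x)\le s(p)$.

ii) If $\sigma(x)<s(p)$, it is the only shortest path from $p$ to $q$.

iii) If $\sigma(x)=s(p)$, all shortest paths from $p$ to $q$ have this value of $\sigma$. The map $y\mapsto\dot y(0)$ is a bijection from these paths onto
$$\{\xi\in\mathbb R^n:\ \|\xi\|=\|\dot x(0)\|,\ \ \xi-\dot x(0)\in E(p)\}.$$

*Proof.* See Appendices B and C.

Taking $p=x_d$ answers the question of Section I: the arrival directions of the shortest paths from any position form one orbit of the orthogonal group of $E(x_d)$. Reversing time shows that $p$ and $q$ can be joined by several shortest paths only if $s(p)=s(q)$. For a generic target, the test needs no eigenvalue computation along the path.

**Corollary 1.** Let $x_d$ be generic.

i) A taut path ending at $x_d$ that is not straight is shortest if and only if, strictly between its endpoints, it either misses $\mathcal H(x_d)$ or meets it exactly once, transversally.

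ii) From each position there are at most two shortest paths to $x_d$, and there is only one from positions off $\mathcal H(x_d)$. When there are two, their virtual destinations satisfy
$$z^{-}=x_d+\rho(\nu(x_d))\,(z^{+}-x_d).$$

*Proof.* See Appendix D.

The next statement isolates the nonconvexity of the problem. For $0\le\lambda\in L^\infty$, define the Lagrangian
$$L_\lambda(y):=\int\big(\|\dot y\|^2-\lambda\,(y\cdot By-1)\big).$$
Let $F_0:=\sup_\lambda\inf_yL_\lambda(y)$, where $y$ ranges over all $H^1$ curves in $\mathbb R^n$ from $p$ to $q$. For $\vartheta\in(0,1)$, define $F(\vartheta)$ in the same way with the additional linear constraint $y_1(\vartheta)=0$. Each of these values is the supremum of a concave function of $\lambda$.

**Corollary 2.** Let $p,q\in\mathcal X$. If $a_1=a_2$ or $p_1q_1\ge0$, then $\ell(p,q)^2=F_0$. Otherwise,
$$\ell(p,q)^2=\min_{0<\vartheta<1}F(\vartheta).$$

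*Proof.* See Appendix E.

**Remark 1.** The Lagrangian formed with a path's own multiplier is convex exactly when $\sigma(x)\le a_1$. For a ball, $s\equiv a_1$, so this certificate, which is of the kind used in [8], [9], covers every shortest path. For an ellipsoid it misses the range $a_1<\sigma(x)\le s(p)$. There the proof uses a different multiplier for each time at which a competitor may cross the plane $x_1=0$.

**Lemma 2.** The sets $\mathcal Z(x)$, $x\in\mathcal S$, are nonempty, a function $\delta$ as in Section V exists, and system (7) satisfies the basic conditions.

*Proof.* See Appendix F.

**Theorem 2.** For system (7), the following statements hold.

i) Every maximal solution from $\mathcal K$ is complete, remains in $\mathcal K$, and has at most two jumps.

ii) The point $(x_d,x_d)$ is globally asymptotically stable.

iii) If $z(0,0)=x_d$, every maximal solution traces a shortest path from $x(0,0)$ to $x_d$, and its velocity is continuous in time. For any other $z(0,0)$, the length traveled is at most $\ell(x(0,0),x_d)+2e$.

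*Proof.* See Appendix G.

**Remark 2.** The law (7) is not in closed form, since evaluating it requires solving (6) with boundary conditions. Theorem 1 decides whether a solution is globally optimal. We make no claim about running time.

## VII. Examples

Two examples that can be checked by hand take the place of simulations.

*When planar motion is optimal.* Let $A=\operatorname{diag}(c^2,r^2,r^2)$ with $c\le r$, and let $p,q$ lie in the plane $x_1=0$. Consider the planar path formed by tangent segments of lengths $l_p,l_q$ and an equatorial arc of angle $\alpha>0$. Here $s(p)=c^2$. With arc length as time, $\lambda=1$ on the arc and $\lambda=0$ elsewhere. Solving $c^2\ddot\phi+\lambda\phi=0$ shows that this path is globally shortest if and only if
$$\frac{r\alpha}{c}+\arctan\frac{l_p}{c}+\arctan\frac{l_q}{c}\le\pi.$$
For $c=r$, the left side is the angle swept about the center, and equality places $q$ on the half-line behind the ball that appears in [6].

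*A tie without symmetry of the obstacle.* Let $A=\operatorname{diag}(1,3,6)$ and $x_d=(1,1,2)$. The eigenvalues of $C(x_d)$ are $1-\sqrt{10}$, $2$ and $1+\sqrt{10}$. Hence
$$\mathcal H(x_d)=\{-x_1^2+x_2^2+x_3^2/4=1\},\qquad\nu(x_d)=\tfrac13(-2,2,1).$$
If $x$ is a shortest path from $-x_d$ to $x_d$, so is $t\mapsto-x(1-t)$. The two differ because $x(1/2)\neq0$. By Corollary 1 there are no others, and their arrival directions are exchanged by $\rho(\nu(x_d))$. This reflection does not preserve the ellipsoid.

## VIII. Conclusion

Around a single ellipsoid, ties between shortest paths are governed by the symmetries of the enclosing cone. For a generic target, the competing virtual destinations are mirror images, and they can compete only on a confocal hyperboloid. The test behind this result certifies global optimality in every dimension and supplies the switching margin of a globally stabilizing controller. We leave open whether any other smooth convex obstacle in dimension three or more has this property for all targets.

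## IX. Appendix

### A. Proof of Lemma 1

i) Let $x$ minimize $W$, and put $g:=x\cdot Bx-1$. If $h\in H_0^1$ and $h\cdot Bx\ge0$, then $x+\varepsilon h$ is a path for all $\varepsilon>0$, so $\int\dot x\cdot\dot h\ge0$. It follows that $\ddot x=-\omega Bx$ for a nonnegative measure $\omega$ on $(0,1)$. This measure vanishes where $g>0$, since $x$ is straight there.

The identity $\ddot g=2\dot x\cdot B\dot x-2\|Bx\|^2\omega$ shows that $g$ is semiconcave. Hence $g$ is differentiable, with $\dot g=0$, at each interior zero. For two such zeros $t_1\le t_2$,
$$\int_{[t_1,t_2]}\|Bx\|^2\,d\omega=\int_{t_1}^{t_2}\dot x\cdot B\dot x.$$
Since $\|Bx\|^2\ge1/a_n$, the measure $\omega$ has a density $\lambda\le(a_n/a_1)\|\dot x\|^2$.

ii) Let $\Lambda$ be the support of $\lambda\,dt$. It has no isolated points and $g=0$ on it, so
$$x\cdot Bx=1,\qquad\dot x\cdot Bx=0\qquad\text{on }\Lambda.\tag{8}$$
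Thus $\dot x\cdot\ddot x=0$ a.e., and the tangent lines at times in $\Lambda$ are tangent to $\mathcal O$. If $\lambda\ne0$, every interval complementary to $\Lambda$ has an endpoint in $\Lambda$, and $x$ is affine on it. So every tangent line is tangent to $\mathcal O$.

iii) The speeds and multipliers are uniformly bounded by i). Take a subsequence that converges in $C^1$ and whose multipliers converge weak-$*$. The limit satisfies (6), and it is shortest because $\ell$ is continuous by (4). The values of $\sigma$ converge as noted in Section II. ∎

### B. A transformation of taut paths

Let $x$ be a taut path from $p$ to $q$ with $\lambda\ne0$. Let $\sigma$, $\phi$ and $\Lambda$ be as above, and put
$$\kappa:=\int\dot\phi^2=\frac1\sigma\int\lambda\phi^2,\qquad w:=\dot\phi x-\phi\dot x.$$
Given $(\eta,v_0)\in\mathbb R\times\mathbb R^n$ with $(A-\sigma I)v_0=\eta p$, define $M:=p\cdot v_0-\eta$ and
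$$v:=v_0-\frac\eta\sigma\int_0^t\lambda\phi Bx,\qquad N:=1+\eta\int_0^t\dot\phi^2,\qquad D:=1+\frac\eta\sigma\int_0^t\lambda\phi^2.$$
Call the pair *admissible* if also $\eta>-1/\kappa$. In that case $N$ and $D$ are positive, since both are monotone and $N(1)=D(1)=1+\eta\kappa$. Put $Y:=Dx+\phi Av$, and define a new time and new functions by
$$\tau:=t-\frac{\eta\phi^2}N,\qquad\tilde x\circ\tau:=\frac YN,\qquad\tilde\phi\circ\tau:=\frac\phi N,\qquad\tilde\lambda\circ\tau:=\lambda\frac{N^4}{D^4}.$$
Primes denote derivatives in the new time. The curve $\tilde x$ may enter the obstacle.

**Lemma 3.** For an admissible pair, the following statements hold.

a) The map $\tau$ is an increasing $C^1$ diffeomorphism of $[0,1]$. The curve $\tilde x$ joins $p$ to $q$, and
$$\tilde x''=-\tilde\lambda B\tilde x,\qquad\sigma\tilde\phi''+\tilde\lambda\tilde\phi=0,\qquad\tilde x'\circ\tau=\dot x+\frac{\sigma\dot\phi\,v}D.$$
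In particular, $\sigma(\tilde\lambda)=\sigma$.

b) The Lagrangian has the value
$$L_{\tilde\lambda}(\tilde x)=W(x)-\frac{\sigma\kappa\,\eta M}{1+\eta\kappa}.$$

c) We have $\tilde x\cdot B\tilde x=1$ on $\tau(\Lambda)$ if and only if $M=0$ and $\|\dot x(0)+\sigma v_0\|=\|\dot x(0)\|$. In that case $\tilde x$ is a taut path and $W(\tilde x)=W(x)$.

*Proof.* We begin with identities that hold for every real $\eta$. By (3) and (6), $\dot w=-(\lambda\phi/\sigma)(A-\sigma I)Bx$, and $w(0)=p$. Hence
$$(A-\sigma I)v=\eta w,\qquad N-D=\eta\phi\dot\phi.\tag{9}$$
Put $\psi:=x\cdot v-\eta\dot\phi$. The second equation in (6) gives $\dot\psi=\dot x\cdot v$. On $\Lambda$, (8) gives $w\cdot Bx=\dot\phi$, and then (9) gives $\sigma\,v\cdot Bx=\psi$. Therefore
$$\sigma\ddot\psi+\lambda\psi=0.\tag{10}$$
The Wronskian of $\phi$ and $\psi$ is thus constant:
$$\dot\phi\psi-\phi\dot\psi=v\cdot w-\eta\dot\phi^2=M.\tag{11}$$
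On $(0,1)$, put $\Psi:=2D\psi/\phi+\eta M+\sigma\|v\|^2$. Since $\sigma v\cdot\dot v=-\dot D\psi/\phi$ a.e., we obtain
$$\dot\Psi=-2DM/\phi^2.\tag{12}$$
If $M=0$, then $\psi=(\dot x(0)\cdot v_0)\phi$ and $\Psi$ is constant. This reads
$$\Psi=2(\dot x(0)\cdot v_0)D+\sigma\|v\|^2=2\dot x(0)\cdot v_0+\sigma\|v_0\|^2.\tag{13}$$

a) By (9), $\dot\tau=D^2/N^2$. Also $\tau(0)=0$, $\tau(1)=1$, and $Y/N$ equals $p$ and $q$ at the two ends. The terms containing $\lambda$ cancel in $\dot Y=D\dot x+\dot\phi Av$. Using (9),
$$N\dot Y-\dot NY=D\,(D\dot x+\sigma\dot\phi v),$$
which gives the formula for $\tilde x'$. Similarly, $\tilde\phi'\circ\tau=\dot\phi/D$. Differentiating once more,
$$\frac d{dt}\Big(\dot x+\frac{\sigma\dot\phi v}D\Big)=-\frac{\lambda N}{D^2}BY,\qquad\frac d{dt}\frac{\dot\phi}D=-\frac{\lambda N}{\sigma D^2}\phi.$$
Division by $\dot\tau$ gives the two differential equations.

b) Integration by parts gives $W(x)=[x\cdot\dot x]_0^1+\int\lambda$ and
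$$L_{\tilde\lambda}(\tilde x)=\Big[x\cdot\dot x+\frac{\sigma\dot\phi\,x\cdot v}D\Big]_0^1+\int\lambda\frac{N^2}{D^2}.$$
Moreover, $\lambda(N^2/D^2-1)=-\frac d{dt}(\eta\sigma\dot\phi^2/D)$. The difference $L_{\tilde\lambda}(\tilde x)-W(x)$ is therefore $\sigma[\dot\phi\psi/D]_0^1$. By (11), this equals $\sigma M(1/D(1)-1)$.

c) By (9) and (11), $v\cdot Av=\sigma\|v\|^2+\eta M+\eta^2\dot\phi^2$. On $\Lambda\cap(0,1)$ it follows that
$$Y\cdot BY=D^2+2D\phi\,x\cdot v+\phi^2\,v\cdot Av=N^2+\phi^2\Psi.$$
If $M\ne0$, then $\Psi$ is strictly monotone by (12), so it cannot vanish on this infinite set. If $M=0$, then (13) gives the stated condition.

When the condition holds, $\tilde x\cdot B\tilde x-1$ and its derivative vanish on $\tau(\Lambda)$. This function is convex on each complementary interval, so it is nonnegative everywhere. Thus $\tilde x$ is taut, and $W(\tilde x)=L_{\tilde\lambda}(\tilde x)=W(x)$ by b). ∎

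### C. Proof of Theorem 1

A straight path is the unique shortest path and has $\sigma=0<s(p)$. In Steps 1–3, assume that $0<\sigma:=\sigma(x)\le s(p)$.

**Step 1: a family of multipliers when $\sigma>a_1$.** Here $a_1<\sigma\le a_2$. For $a_1<s<\sigma$, both $C(p)-sI$ and $A-sI$ are nonsingular with exactly one negative eigenvalue. Hence $Q_s(p)<1$ by (5). Letting $s\uparrow\sigma$ shows that $p_i=0$ whenever $a_i=\sigma$. It also shows that there is a vector $b_0$ with
$$(A-\sigma I)b_0=p,\qquad m:=p\cdot b_0-1\le0.$$
Let $b$ be the function $v$ of the pair $(1,b_0)$. For $\eta>-1/\kappa$, the pair $(\eta,\eta b_0)$ is admissible, with $v=\eta b$ and $M=\eta m$. Lemma 3b) gives
$$L_{\tilde\lambda}(\tilde x)=W(x)-\frac{\sigma\kappa\,m\,\eta^2}{1+\eta\kappa}\ \ge\ W(x).\tag{14}$$
We claim that $p_1q_1<0$, that $\tilde x_1$ has exactly one zero, and that this zero takes every value in $(0,1)$ as $\eta$ varies.

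At every time, $w\ne0$ and $w\cdot Bw\ge\dot\phi^2$. Indeed, if $\dot\phi\neq0$, then $w/\dot\phi$ lies on a tangent line of $x$ and hence in $\mathcal X$. If $\dot\phi=0$, then $w=-\phi\dot x\ne0$. Suppose that $w_1=0$ at some time. Then (9) gives
$$b\cdot w=\sum_{a_i>\sigma}\frac{w_i^2}{a_i-\sigma}>w\cdot Bw\ge\dot\phi^2.$$
By (11), this contradicts $m\le0$. After reflecting the first axis if necessary, we therefore have $w_1>0$ on $[0,1]$. Since $\dot\phi(1)<0$, it follows that
$$p_1>0,\qquad q_1<0,\qquad b_1=-\frac{w_1}{\sigma-a_1}<0.$$
Next, on $(0,1)$,
$$\frac{Y_1}\phi=\frac{Dx_1}\phi+\eta a_1b_1,\qquad\frac d{dt}\frac{Y_1}\phi=-\frac{Dw_1}{\phi^2}<0.$$
Thus $Y_1$ has exactly one zero $t_\eta$, which depends continuously on $\eta$. Consider the two ends of the parameter range.

- As $\eta\to\infty$, $Y_1/(\eta\phi)$ tends to $\frac{x_1}{\sigma\phi}\int_0^t\lambda\phi^2+a_1b_1$, which is negative for small $t$. Hence $t_\eta\to0$. Since $\tau(t)\le t$ for $\eta\ge0$, also $\tau(t_\eta)\to0$.
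- As $\eta\downarrow-1/\kappa$, $Y_1/\phi$ tends to $\frac{x_1}{\sigma\kappa\phi}\int_t^1\lambda\phi^2-a_1b_1/\kappa$, which is positive for $t$ near $1$. Hence $t_\eta\to1$. Since $\tau(t)\ge t$ for $\eta\le0$, also $\tau(t_\eta)\to1$.

The intermediate value theorem proves the claim.

**Step 2: sufficiency.** Let $y$ be any path from $p$ to $q$. If $\sigma\le a_1$, take the pair $(0,0)$, for which $\tilde x=x$. If $\sigma>a_1$, then $y_1(\vartheta)=0$ for some $\vartheta\in(0,1)$. In that case take the pair from Step 1 for which $\tilde x_1(\vartheta)=0$. With $h:=y-\tilde x\in H^1_0$, Lemma 3a) gives
$$W(y)=L_{\tilde\lambda}(\tilde x)+\sum_{i=1}^n\int\Big(h_i'^2-\frac{\tilde\lambda}{a_i}h_i^2\Big)+\int\tilde\lambda\,(y\cdot By-1).\tag{15}$$

If $a_i\ge\sigma$, the $i$-th term of the sum is nonnegative by (1) with $f=\tilde\phi$. It vanishes only if $h_i$ is a multiple of $\tilde\phi$, and this multiple must be zero when $a_i>\sigma$.

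The remaining case is $i=1$ with $\sigma>a_1$. Then $h_1$ vanishes at $0$, $\vartheta$ and $1$. Apply (1) with $f=\tilde x_1$ on $[0,\vartheta]$ and on $[\vartheta,1]$. The term is nonnegative, and since $p_1q_1\ne0$ it vanishes only if $h_1=0$.

The last integral in (15) is nonnegative, and $L_{\tilde\lambda}(\tilde x)\ge W(x)$. Hence $W(y)\ge W(x)$, so $x$ is shortest.

**Step 3: items ii) and iii).** Suppose that $W(y)=W(x)$. Step 2 shows that $h=\tilde\phi\,k$ with $k\in\ker(A-\sigma I)$, and that $y\cdot By=1$ on $\tau(\Lambda)$. Adding $k/\sigma$ to $v_0$ adds $\tilde\phi\,k$ to $\tilde x$. So $y$ is itself the transform of $x$ by an admissible pair $(\eta,v_0)$. By Lemma 3c), $M=0$, which means that
$$\eta=p\cdot v_0,\qquad(C(p)-\sigma I)v_0=0.$$
If $0<\sigma<s(p)$, then $\sigma$ is not an eigenvalue of $C(p)$. The pair is then $(0,0)$ and $y=x$, which proves ii).

If $\sigma=s(p)$, then $v_0\in E(p)$ and $\sigma(y)=\sigma$. The velocity $\dot y(0)=\dot x(0)+\sigma v_0$ has norm $\|\dot x(0)\|$, and it determines the pair and hence $y$.

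Conversely, let $0\ne v_0\in E(p)$ satisfy $\|\dot x(0)+\sigma v_0\|=\|\dot x(0)\|$, and put $\eta:=p\cdot v_0$. Then $(A-\sigma I)v_0=\eta p$ and $M=0$. Identity (13) becomes $D\|v_0\|^2=\|v\|^2$. We have $v(1)\ne0$: either $\eta=0$ and $v\equiv v_0$, or $(A-\sigma I)v(1)=\eta\dot\phi(1)q\ne0$. Thus $1+\eta\kappa=D(1)>0$, and the pair is admissible. By Lemma 3c), $\tilde x$ is a shortest path with initial velocity $\dot x(0)+\sigma v_0$. This proves iii). We also record that
$$\tilde x'(1)=\dot x(1)+\frac{\sigma\dot\phi(1)v(1)}{D(1)}\ne\dot x(1).\tag{16}$$

**Step 4: necessity.** Suppose that $x$ is shortest and $\sigma(x)>s(p)$. We first show that
$$\dot x(0)\perp E(p).\tag{17}$$
Choose $t_1\in(0,1)$ such that the subpath on $[0,t_1]$ has $\sigma=s(p)$. If (17) fails, reverse the $E(p)$-component of its initial velocity. Step 3 gives a second shortest path from $p$ to $x(t_1)$, with a different final velocity by (16). Following it by the rest of $x$ produces a shortest path with a corner, contrary to Lemma 1. This proves (17).

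We next exclude $\sigma(x)>s(p)$ for a dense set of pairs $(p,q)$.

*Case $a_1=a_2$.* Assume that $p_1q_2\ne p_2q_1$. The vector $\zeta:=(-p_2,p_1,0,\dots,0)$ belongs to $E(p)$. The function $f:=\zeta\cdot x$ solves $a_1\ddot f+\lambda f=0$, and $f(0)=\dot f(0)=0$ by (17). Hence $\zeta\cdot q=0$, a contradiction.

*Case $a_1<a_2$.* Assume that $p\notin\mathcal O$ is generic. For small $t$, the subpath on $[t,1]$ also violates the test, so $\dot x(t)\perp\nu(x(t))$ by (17). The derivative of the simple eigenvalue $s(x(t))$ is $-2(\nu\cdot x)(\nu\cdot\dot x)=0$. Thus the initial straight piece of $x$ lies in $\mathcal H(p)$, and so does the whole line containing it. This line cannot lie in $\mathcal X$. Indeed, its direction $\xi$ satisfies $Q_{s(p)}(\xi)=0$, which forces $\xi_1\ne0$. The line therefore contains a point $y$ with $y_1=0$, and there
$$y\cdot By<Q_{s(p)}(y)=1.\tag{18}$$
This contradicts Lemma 1ii).

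Finally, approximate arbitrary endpoints $(p,q)$ by pairs of these kinds. Lemma 1iii) and the continuity of $s$ give one shortest path from $p$ to $q$ with $\sigma\le s(p)$. By ii) and iii), every shortest path from $p$ to $q$ has the same value of $\sigma$. This completes the proof of i). ∎

### D. Proof of Corollary 1

Reverse the path so that it starts at $p=x_d$. Item ii) follows from Theorem 1, because $E(p)$ is spanned by $\nu(p)$. Moreover, $s(q)=s(p)$ implies $q\in\mathcal H(p)$ by (5).

For i), put $s:=s(p)$ and $R:=Q_s(x)-1$. Let $\phi$ and $\chi$ now solve $s\ddot f+\lambda f=0$, with initial data $(0,1)$ and $(1,0)$ respectively. By (1) and the strict monotonicity of $\sigma$, we have $\sigma(x)\le s$ exactly when $\phi$ has no zero in $(0,1)$. Let $t_1$ be the first such zero, or $t_1=1$ if there is none.

The derivation of (10) did not use $\phi(1)=0$. Apply it with $s$ in place of $\sigma$, $\eta=1$ and $v=(A-sI)^{-1}w$. It shows that $\psi=\dot\phi R-\phi\dot R/2$ solves the same equation as $\phi$. Since $R(0)=0$, we have $\psi=\beta\phi$ for a constant $\beta$. Thus $\frac d{dt}(R/\phi^2)=-2\beta/\phi^2$ on $(0,t_1)$, and
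$$R=\phi\,(2\beta\chi+\alpha\phi)\qquad\text{on }[0,t_1]$$
for a constant $\alpha$. The second factor is not identically zero, since the first tangent line does not lie in $\mathcal H(p)$, by (18).

If $t_1=1$, Sturm's separation theorem shows that $R$ has at most one zero in $(0,1)$, and that this zero is simple. If $t_1<1$ and $\beta\neq0$, then $R$ vanishes once in $(0,t_1)$ and again at $t_1$. If $t_1<1$ and $\beta=0$, then $R(t_1)=\dot R(t_1)=0$. Theorem 1i) now gives the result. ∎

### E. Proof of Corollary 2

Let $x$ be a shortest path, so that $\sigma(x)\le s(p)$. Weak duality gives $F_0\le W(x)$. It also gives $F(\vartheta)\le W(x)$ whenever $x_1(\vartheta)=0$, and such a time exists if $p_1q_1<0$.

If $\sigma(x)\le a_1$, then $x$ minimizes the convex functional $L_\lambda$. Hence $F(\vartheta)\ge F_0=W(x)$ for all $\vartheta$.

If $\sigma(x)>a_1$, then $a_1<a_2$ and $p_1q_1<0$ by Step 1. For each $\vartheta$, Step 2 shows that the corresponding $\tilde x$ minimizes $L_{\tilde\lambda}$ over all curves from $p$ to $q$ with $y_1(\vartheta)=0$. The signs of the quadratic terms in (15) do not depend on $y$ staying in $\mathcal X$. Hence $F(\vartheta)\ge W(x)$ by (14). ∎

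### F. Proof of Lemma 2

By Theorem 1 and Lemma 1iii), $\mu$ is continuous, and $T$ is continuous where $\mu>0$ and $x\ne z$. The map $\mathcal Z(\cdot)$ has a closed graph.

For $x\notin\mathcal V$, a shortest path to $x_d$ ends with a segment tangent to $\mathcal O$ and longer than $e$. Thus $\mathcal Z(x)\ne\varnothing$, and compactness extends this to all of $\mathcal S$. If $z\in\mathcal Z(x)$, a shortest path from $x$ to $z$ is a proper subpath of one from $x$ to $x_d$. So either $\sigma(x,z)=0$ or $\sigma(x,z)<\sigma(x,x_d)\le s(x)$. In both cases $\mu(x,z)>0$. Define
$$\delta(x):=\tfrac12\inf\big\{\min\{a_1,\mu(y,z)\}+\|x-y\|:\ y\in\mathcal S,\ z\in\mathcal Z(y)\big\}.$$
This function is Lipschitz, is positive by compactness, and satisfies the required inequalities.

The flow and jump sets are closed and cover $\mathcal K$. On $\mathcal F$ we have $\mu>0$, and $x\ne z$ except at $(x_d,x_d)$, where the input tends to zero. The flow map is therefore continuous. The jump map is nonempty and bounded in $z$, and its graph is a union of two closed sets. ∎

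### G. Proof of Theorem 2

We first show that every flow follows a shortest path to $z$. Fix a time $t$ with $x(t)\neq z$, and let $y$ be the unit-speed shortest path from $x(t)$ to $z$. Then $x(t+\Delta)-y(\|\dot x(t)\|\Delta)=o(\Delta)$. By (4),
$$\frac{d^+}{dt}\,\ell(x(t),z)=-\|\dot x(t)\|.\tag{19}$$
In particular, each interval of flow has finite length in space. Conversely, from a point of $\mathcal F$ outside the jump set, motion along the shortest path to $z$ stays in $\mathcal F$ for a positive time. Thus flow is always possible outside the jump set, there is no finite escape, and jumps land in $\mathcal K$. Under the basic conditions, these three properties imply that maximal solutions are complete [15, Proposition 6.10].

After a jump to $z\in\mathcal Z(x)$, (19) and the triangle inequality preserve the relation $z\in\mathcal Z(x)$ during flow. The solution therefore avoids $\mathcal J_2$ until it jumps from $\mathcal J_1$. After a jump from $\mathcal J_1$, the robot moves straight to $x_d$ within $\mathcal V$, where $\mu(x,x_d)=s(x)\ge a_1$. No further jump is possible. This proves i).

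After the last jump, (19) gives $\int^\infty\gamma\|x-x_d\|\,dt<\infty$ and shows that $x$ converges. Its limit is therefore $x_d$. Since $x_d\notin\mathcal S$, the final value of $z$ is $x_d$. Near $(x_d,x_d)$ the system is $\dot x=\gamma(x_d-x)$ with no jumps, which gives stability. This proves ii).

Whenever $z=x_d$ or $z\in\mathcal Z(x)$, (19) shows that $\ell(x,x_d)$ decreases by exactly the length traveled. One of these two conditions holds after every jump and is preserved by flow. If $z(0,0)=x_d$, the entire trajectory is therefore a shortest path. This path is $C^1$ by Lemma 1, and its speed $\gamma\|x-x_d\|$ is continuous, so the velocity is continuous.

For any other $z(0,0)=z$, let $x_0$ be the initial position and $x'$ the position at the first jump. The total length is
$$\ell(x_0,z)-\ell(x',z)+\ell(x',x_d)\le\ell(x_0,z)+e\le\ell(x_0,x_d)+2e.$$
This proves iii). ∎
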